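# A Short Proof of Conditional Clarke Stationarity for Optimal Dissipative Quadratization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal dissipative quadratization improves a region-of-attraction certificate by minimizing a nonsmooth value function over a compact box of stabilizing gains. Cai and Zardini proved that the accumulation points of their idealized gain search are Clarke stationary for this problem. The theorem assumes exact evaluations, vanishing tolerances, diverging line-search caps, uniformly bounded and uniformly positive definite metrics, and Hausdorff convergence of the sampled gradient hulls to the Clarke subdifferential.

We give a shorter proof of the whole theorem under the same assumptions. One variational inequality is passed to the limit, and one Armijo trial step is tested at the limit point. No multipliers, semicontinuity of generalized derivatives, or covering argument are needed. We also obtain local Lipschitz continuity of the value function from a single matrix identity, without computing the image of the gauge map.

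**Key words.** quadratization, Lyapunov certificates, Clarke stationarity, gradient sampling, Armijo line search

## 1. Introduction

A quadratization embeds a polynomial differential equation in a quadratic one of larger dimension. If the lifted linear part is Hurwitz, a quadratic Lyapunov function certifies part of the region of attraction [9, 13]. The certificate depends on two choices that leave the original trajectories unchanged. Stabilizer gains alter the lifted field away from the embedded state space [4]. A representation gauge alters the matrix that encodes the quadratic term [9].

Cai and Zardini [5] optimize both choices. Minimizing over the gauge leaves a value function $\phi$ of the gains, which they minimize over a box by a quasi-Newton gradient-sampling method. Their theorem [5, Thm. 4.5] says that accumulation points of the idealized iteration are Clarke stationary, provided the metrics and line searches are safeguarded and the sampled hulls converge to the Clarke subdifferential.

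Their proof, the only one known to us, has three parts. A dimension count and a coercivity estimate show that $\phi$ is locally Lipschitz [5, Prop. 3.10]. A limit of Karush–Kuhn–Tucker (KKT) multipliers keeps the residual away from zero near a nonstationary accumulation point [5, Lem. 4.4, App. C.4]. Upper semicontinuity of the Clarke derivative and a finite cover then give a uniform interval of acceptable step lengths.

The method descends from gradient sampling [3], its variant with a capped line search [8], and its quasi-Newton versions [7]. Those works prove almost-sure convergence under different hypotheses. Deterministic line-search analyses are available for composite objectives [2], for locally Lipschitz objectives with an iteration function [10], and for sums of smooth and convex functions [1, 14].

We borrow three ideas. The variational inequality for a direction subproblem is standard; see [1, proof of Prop. 3.1] and [14, Lem. 1]. Proving strict descent at a limit point and transferring it to the iterates by continuity is the classical pattern of Zangwill [15] and Polak [11]. Multiplying the gauge by the Lyapunov matrix is a step in the dimension count of [5, App. B.7]. Our contribution is to show that these elementary devices suffice for the whole theorem.

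**Contributions and organization.** We prove [5, Thm. 4.5] with no added hypothesis and without using any result of [5]. The only external facts, beyond elementary analysis and linear algebra, are the support-function formula for the Clarke derivative and the bilinear minimax theorem. Section 2 states them. Section 3 defines $\phi$ and establishes its Lipschitz continuity, and Section 4 presents the iteration and the theorem. The two deferred proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Notation

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\operatorname{col}$ for a vertical stack of blocks. The symbols $\operatorname{co}$ and $\operatorname{dist}_{\rm H}$ denote convex hull and Hausdorff distance. For nonempty compact $S,T\subset\mathbb R^m$, the Cauchy–Schwarz inequality gives

$$
\Big|\max_{g\in S}g^\top v-\max_{g\in T}g^\top v\Big|\le \operatorname{dist}_{\rm H}(S,T)\,\|v\|. \tag{2.1}
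$$

The normal cone of a convex set $S$ at $x\in S$ is $N_S(x):=\{u: u^\top v\le0\text{ for all }v\in S-x\}$.

### 2.2. Clarke derivatives and stationarity

Let $f$ be Lipschitz near $x\in\mathbb R^m$. Its Clarke subdifferential $\partial f(x)$ is nonempty, compact, and convex, and it satisfies [6, Prop. 2.1.2]

$$
f^\circ(x;v):=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}{t}=\max_{g\in\partial f(x)}g^\top v. \tag{2.2}
$$

**Definition 2.1** (Clarke stationarity). A point $x$ of a convex set $S$ is *stationary for minimizing $f$ on $S$* if $0\in\partial f(x)+N_S(x)$. It is *stationary for maximizing $f$* if it is stationary for minimizing $-f$.

**Lemma 2.2** (directional form of stationarity). *Let $S$ be compact and convex, and let $f$ be Lipschitz near $x\in S$. Then $0\in\partial f(x)+N_S(x)$ if and only if $f^\circ(x;v)\ge0$ for all $v\in S-x$.*

*Proof.* The two conditions say, respectively, that

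$$
\max_{g\in\partial f(x)}\ \min_{v\in S-x}g^\top v\ge0
\qquad\text{and}\qquad
\min_{v\in S-x}\ \max_{g\in\partial f(x)}g^\top v\ge0 .
$$

A bilinear function on a product of nonempty compact convex sets has equal max–min and min–max values [12, Cor. 37.3.2]. ∎

### 2.3. Quadratic lifts and stabilizers

Consider a polynomial system $\dot{\mathbf x}=\mathbf p(\mathbf x)$ on $\mathbb R^n$ with $\mathbf p(\mathbf 0)=\mathbf 0$. An inner-quadratic lift [4] adjoins monomials $y_1,\dots,y_m$, each a product $a_ib_i$ of two earlier coordinates, so that $\mathbf w=(\mathbf x,\mathbf y)\in\mathbb R^N$ satisfies

$$
\dot{\mathbf w}=A_0\mathbf w+H_0(\mathbf w\otimes\mathbf w),\qquad N=n+m.
$$

The *stabilizers* $h_i:=y_i-a_ib_i$ are zero along every lifted trajectory of the original system.

## 3. Problem formulation

The definitions in this section are those of [5, §3], written without a basis for the gauge space.

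### 3.1. The affine family and the gauge space

Subtracting $\lambda_ih_i$ from the equation for $y_i$ replaces $(A_0,H_0)$ by

$$
A(\Lambda)=A_0-\sum_{i=1}^m\lambda_i\mathbf e_{n+i}\mathbf e_{n+i}^\top,
\qquad
H(\Lambda)=H_0+\sum_{i=1}^m\lambda_i\mathbf e_{n+i}s_i^\top .
$$

Here $\Lambda=(\lambda_1,\dots,\lambda_m)$ is the gain vector, the $\mathbf e_j$ are the coordinate vectors, and $s_i^\top(\mathbf w\otimes\mathbf w)=a_ib_i$. We will use only that $A$ and $H$ are affine in $\Lambda$. Define the open set $\mathcal F$ of Hurwitz gains and the linear space $\mathcal K$ of gauges by

$$
\mathcal F:=\{\Lambda: A(\Lambda)\text{ is Hurwitz}\},
\qquad
\mathcal K:=\{K\in\mathbb R^{N\times N^2}:K(\mathbf w\otimes\mathbf w)=0\text{ for all }\mathbf w\}.
$$

### 3.2. The certificate and its value function

For $\Lambda\in\mathcal F$, the equation $A(\Lambda)^\top P+PA(\Lambda)=-I_N$ has a unique solution $P(\Lambda)$, which is positive definite. Let $P=P_f^\top P_f$ be its Cholesky factorization, and put $X(\Lambda):=P_f^\top\otimes I_N$. On matrices $U=[U_1\ \cdots\ U_N]$ with $N\times N$ blocks, define the linear map $\Gamma(U):=\operatorname{col}_{i=1}^N(U_i^\top+U_i)$. The certificate matrix of [5, Eq. (3.12)] and its optimized norm are

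$$
J(\Lambda,K):=X(\Lambda)^{-1}\,\Gamma\big(P(\Lambda)(H(\Lambda)+K)\big),
\qquad
\phi(\Lambda):=\min_{K\in\mathcal K}\|J(\Lambda,K)\|. \tag{3.1}
$$

The minimum exists because it is the distance from the origin to a finite-dimensional affine space. The reciprocal $\rho^\star:=1/\phi$ is the threshold below which a radius $\rho$ gives a certified ellipsoid $\{\mathbf w^\top P\mathbf w\le\rho^2\}$ [5, 9]. This interpretation plays no role in the proofs.

**Problem 3.1** (gain optimization [5]). Given a compact box $B=[\underline\Lambda,\overline\Lambda]\subset\mathcal F$, find $\phi_B:=\min_{\Lambda\in B}\phi(\Lambda)$.

The following proposition shows that this minimum exists and that Section 2.2 applies at every point of $B$, including its boundary.

**Proposition 3.2** (Lipschitz value function). *The function $\phi$ is Lipschitz on every closed ball contained in $\mathcal F$.*

*Proof.* The identity $P\mathcal K=\mathcal K$ lets us transport an optimal certificate from one gain to another. See Appendix A. ∎

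## 4. Solving the gain problem

### 4.1. The box-constrained iteration

As in [5, §4.3], gains fixed by the box are treated as constants, so that $D_B:=\operatorname{diag}(\overline\Lambda-\underline\Lambda)$ is invertible. Put

$$
C:=[0,1]^m,\qquad \psi(\theta):=\phi(\underline\Lambda+D_B\theta).
$$

By Proposition 3.2, $\psi$ is locally Lipschitz on an open set containing $C$.

**Algorithm 4.1** (outer iteration of [5]). Fix $\theta^0\in C$ and $c,\beta\in(0,1)$. For $k=0,1,\dots$, stop if $\psi(\theta^k)=0$, and otherwise do the following.

1. Choose a nonempty finite set $\mathcal G_k\subset\mathbb R^m$, a symmetric matrix $M_k\succ0$, a tolerance $\omega_k\ge0$, and a line-search cap $L_k\in\mathbb N$.
2. With $\sigma_k(v):=\max_{g\in\mathcal G_k}g^\top v$, compute
$$
d_k:=\operatorname*{arg\,min}_{v\in C-\theta^k}\Big\{\sigma_k(v)+\tfrac12v^\top M_kv\Big\},
\qquad \chi_k:=(d_k^\top M_kd_k)^{1/2}. \tag{4.1}
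$$
3. If $\chi_k>\omega_k$, let $\tau_k$ be the largest $\tau\in\{\beta^\ell:0\le\ell<L_k\}$ such that
$$
\psi(\theta^k+\tau d_k)\le\psi(\theta^k)-c\,\tau\chi_k^2. \tag{4.2}
$$
If $\chi_k\le\omega_k$, or if no trial passes, let $\tau_k:=0$.
4. Set $\theta^{k+1}:=\theta^k+\tau_kd_k$.

Problem (4.1) is the bundle quadratic program of [5] with its epigraph variable eliminated. In [5], the set $\mathcal G_k$ consists of at least $m+1$ gradients sampled within a radius $\epsilon_k\downarrow0$ of $\theta^k$, and $M_k$ is a safeguarded L-BFGS matrix. Step 1 leaves these choices free, so every ideal run of their method is a run of Algorithm 4.1. A run that stops has found a global minimizer, since $\psi\ge0$.

**Lemma 4.1** (variational inequality). *For all $v\in C-\theta^k$,*

$$
\sigma_k(d_k)+d_k^\top M_kd_k\le\sigma_k(v)+d_k^\top M_kv. \tag{4.3}
$$

*Proof.* For $t\in(0,1]$, compare $d_k$ with the feasible point $d_k+t(v-d_k)$ in (4.1). Since $\sigma_k$ is convex,

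$$
0\le t\big(\sigma_k(v)-\sigma_k(d_k)\big)+t\,d_k^\top M_k(v-d_k)+O(t^2).
$$

Divide by $t$ and let $t\downarrow0$. ∎

### 4.2. The conditional guarantee

**Theorem 4.2** (conditional stationarity; Cai and Zardini [5, Thm. 4.5]). *Take an infinite run of Algorithm 4.1, performed exactly, in which $\omega_k\to0$, $L_k\to\infty$, and $\underline bI\preceq M_k\preceq\overline bI$ for constants $0<\underline b\le\overline b$. Assume gradient consistency: whenever a subsequence $\theta^{k_r}$ converges to a point $\bar\theta$,*

$$
\operatorname{dist}_{\rm H}\big(\operatorname{co}\mathcal G_{k_r},\,\partial\psi(\bar\theta)\big)\to0. \tag{4.4}
$$

*Then the following statements hold.*

1. *The iterates stay in $C$, and the values $\psi(\theta^k)$ never increase.*
2. *Each accumulation point $\bar\theta$ satisfies $0\in\partial\psi(\bar\theta)+N_C(\bar\theta)$.*
3. *With $\bar\Lambda:=\underline\Lambda+D_B\bar\theta$, this inclusion is equivalent to $0\in\partial\phi(\bar\Lambda)+N_B(\bar\Lambda)$. When $\phi_B>0$, it is also equivalent to stationarity of $\bar\Lambda$ for maximizing $\rho^\star$ on $B$.*

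*Proof.* We pass (4.3) to the limit and use it twice. At $v=0$ it shows that a nonzero limiting direction would give a fixed decrease infinitely often. Once the limiting direction is zero, the same inequality is the stationarity condition. See Appendix B. ∎

**Remark 4.3** (comparison with the original proof). We fix the trial step at the accumulation point and only then let $k\to\infty$. The backtracking grid is the same at every iteration, so one acceptable grid point is enough, and continuity of $\psi$ carries it to the iterates. Table 1 lists the resulting replacements.

*Table 1. Ingredients of the two proofs.*

| Task | Proof in [5] | Present proof |
|---|---|---|
| Make the gauge image independent of the gain | Cyclic identities, a kernel $\wedge^3\mathbb R^N$, and a rank count | $P\mathcal K=\mathcal K$ |
| Show that $\phi$ is locally Lipschitz | Reduced coordinates, coercivity, and uniformly bounded minimizers | Formula (A.2) |
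| Relate the subproblem to stationarity | KKT multipliers, their limits, and the closed graph of the normal cone | Inequality (4.3) and minimax |
| Bound the accepted step from below | Joint upper semicontinuity of $\psi^\circ$ and a finite cover | Continuity of $\psi$ at one trial step |

## 5. Conclusion and Future Work

Under the hypotheses of [5], stationarity follows from one variational inequality and one strict Armijo inequality. The quadratization enters only through Proposition 3.2. The proof of statements 1 and 2 of Theorem 4.2 therefore applies, under the same assumptions on the run, to any compact convex set $C$ and any function that is locally Lipschitz near it.

Gradient consistency remains an assumption, and the theorem gives no rate and no global optimality. A natural next step is to adapt the probabilistic analyses of [3, 7, 8] to this box-constrained method with a fixed sample size.

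## Appendix A. Proof of the Lipschitz property

*Proof of Proposition 3.2.* The matrix $P(\Lambda)$ solves a nonsingular linear system whose coefficients are affine in $\Lambda$. It is therefore smooth on $\mathcal F$, and so are its Cholesky factor, $X$, $X^{-1}$, and $G:=\Gamma(PH)$.

Since $P$ is invertible, $PK(\mathbf w\otimes\mathbf w)=0$ holds exactly when $K(\mathbf w\otimes\mathbf w)=0$. Hence $P\mathcal K=\mathcal K$, and (3.1) becomes

$$
\phi(\Lambda)=\min\big\{\|Y\|:\ X(\Lambda)Y-G(\Lambda)\in\Gamma(\mathcal K)\big\}. \tag{A.1}
$$

Take $\Lambda,\Lambda'$ in a closed ball contained in $\mathcal F$, and mark values at $\Lambda'$ with a prime. Let $Y$ be optimal in (A.1) at $\Lambda$, and set

$$
Y':=Y+(X')^{-1}\big[(X-X')Y+G'-G\big]. \tag{A.2}
$$

Then $X'Y'-G'=XY-G$, so $Y'$ is feasible at $\Lambda'$. Consequently,

$$
\phi(\Lambda')-\phi(\Lambda)\le\|(X')^{-1}\|\big(\|X-X'\|\,\phi(\Lambda)+\|G'-G\|\big).
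$$

On the ball, $X$ and $G$ are Lipschitz, while $\|X^{-1}\|$ and $\phi\le\|X^{-1}G\|$ are bounded. The right-hand side is thus at most a constant times $\|\Lambda-\Lambda'\|$. Exchanging $\Lambda$ and $\Lambda'$ finishes the proof. ∎

## Appendix B. Proof of the conditional guarantee

*Proof of Theorem 4.2.*

**Statement 1.** The point $\theta^{k+1}$ lies on the segment from $\theta^k$ to $\theta^k+d_k\in C$, so the iterates stay in $C$ by induction. Step 3 of the algorithm gives

$$
\psi(\theta^k)-\psi(\theta^{k+1})\ge c\,\tau_k\chi_k^2\ge0 .
$$

The values are nonincreasing and bounded below on the compact set $C$, so they converge. In particular,

$$
\tau_k\chi_k^2\to0. \tag{B.1}
$$

**Statement 2.** The sequences $d_k\in C-C$ and $M_k$ are bounded. We may therefore work along a subsequence on which $(\theta^k,d_k,M_k)\to(\bar\theta,d,M)$, where $M\succeq\underline bI$. Along it, $\chi_k\to\chi:=(d^\top Md)^{1/2}$.

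By (2.1), (2.2), and (4.4), we have $\sigma_k(v_k)\to\psi^\circ(\bar\theta;v)$ whenever $v_k\to v$. For each $y\in C$, apply (4.3) to $y-\theta^k$ and take the limit. This gives

$$
\psi^\circ(\bar\theta;d)+\chi^2\le\psi^\circ(\bar\theta;v)+d^\top Mv
\qquad\text{for all }v\in C-\bar\theta. \tag{B.2}
$$

Suppose that $\chi>0$. Setting $v=0$ gives $\psi^\circ(\bar\theta;d)\le-\chi^2<-c\chi^2$. By the definition in (2.2), with $z=\bar\theta$, there is an integer $\ell\ge0$ such that $\tau:=\beta^\ell$ satisfies

$$
\psi(\bar\theta+\tau d)<\psi(\bar\theta)-c\,\tau\chi^2 .
$$

The inequality is strict and $\psi$ is continuous, so this same $\tau$ passes the test (4.2) for all large $k$ in the subsequence. For large $k$ we also have $\chi_k>\omega_k$ and $\ell<L_k$. Hence $\tau_k\ge\tau$, and $\liminf\tau_k\chi_k^2\ge\tau\chi^2>0$ along the subsequence. This contradicts (B.1).

Thus $\chi=0$, and $d=0$ because $M\succ0$. Now (B.2) reads $\psi^\circ(\bar\theta;v)\ge0$ for all $v\in C-\bar\theta$, and Lemma 2.2 gives $0\in\partial\psi(\bar\theta)+N_C(\bar\theta)$.

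**Statement 3.** Since $D_B$ is invertible, the definitions give

$$
\psi^\circ(\bar\theta;v)=\phi^\circ(\bar\Lambda;D_Bv),
\qquad D_B(C-\bar\theta)=B-\bar\Lambda .
$$

If $\phi_B>0$, then $\rho^\star=1/\phi$ is Lipschitz near $\bar\Lambda$. The difference quotient of $-\rho^\star$ in (2.2) is that of $\phi$ divided by $\phi(z)\phi(z+tv)$, and this product tends to $\phi(\bar\Lambda)^2>0$. Therefore

$$
(-\rho^\star)^\circ(\bar\Lambda;v)=\phi(\bar\Lambda)^{-2}\,\phi^\circ(\bar\Lambda;v).
$$

Both equivalences now follow from Lemma 2.2. ∎
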